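# Min-Max Optimization Without Error Terms: Exact Proximal Steps on a Surrogate Problem via Contraction Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Cevher, Piliouras, Sim and Skoulakis [1] approximate a Proximal Point step with logarithmically many gradient calls and then carry the error through the convergence proof. We show that the error can be removed at the same oracle cost. For a monotone $L$-Lipschitz operator on a closed convex set, we answer any adaptive sequence of proximal requests with step-size $1/(2L)$, using $O(\log(2t))$ gradient calls and projections for the $t$-th request. All answers are *exact* proximal steps of a single monotone surrogate operator, which depends on the requests but has exactly the original solutions. Hence the residual, regret and convergence guarantees of every deterministic proximal method for general monotone operators hold unchanged for a first-order method.

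We also prove that the logarithm is necessary for simulators that, like ours, step along an operator value taken at a nearby point. For every fixed step-size, $T$ requests need $\Omega(T\log T)$ calls in total. This holds even with randomization, on smooth convex/concave functions of six variables.

## 1 Introduction

Let $\mathcal D_1,\mathcal D_2$ be closed convex sets and let $f$ be convex/concave with an $L$-Lipschitz gradient. We study the problem

$$\min_{x\in\mathcal D_1}\max_{y\in\mathcal D_2}f(x,y).\tag{1}$$

Write $z=(x,y)$, $\mathcal D=\mathcal D_1\times\mathcal D_2$ and $F=(\nabla_xf,-\nabla_yf)$. A step of the *Proximal Point method* (PP) [3] maps $z$ to the solution $p=\mathrm{PP}^\gamma(z)$ of

$$p=[z-\gamma F(p)]_{\mathcal D}.\tag{PP}$$

Many algorithms are built from this implicit step. For $\gamma<1/L$ its right-hand side is a contraction in $p$, as Nemirovski observed [2]. The *Clairvoyant Extra-Gradient method* of [1] iterates the contraction until the error is $1/\mathrm{poly}(T)$, and then follows the analysis of (PP) with additional error terms.

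That analysis has to be redone for each guarantee and for each outer algorithm. It need not extend to algorithms that branch on their answers or divide by differences of them. Nor can one simply treat an explicit update as a proximal step: the Extra-Gradient update [4] is in general not even nonexpansive [5]. This leaves two questions.

*Can gradient calls replace proximal steps in every algorithm, without reopening its proof? Is a logarithmic overhead necessary for this?*

### Our Contributions and Techniques

We answer the first question positively for deterministic algorithms. After computing an approximate step, we modify the *problem* so that the step becomes exact. The modification must preserve monotonicity, all earlier answers, and the unknown solution set.

To achieve this we perturb the inverse of the operator. Solutions correspond to the operator value $0$, so a perturbation vanishing at $0$ preserves all of them. Each error is absorbed by a small bump whose support avoids $0$ and the earlier operator values. The required accuracy is therefore proportional to the distance to the nearest earlier value, which can be arbitrarily small. A halving search reaches that scale with $O(\log(2t))$ contraction steps.

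For the second question we show that this search is unavoidable. We construct a convex/concave function on which a new request must receive essentially the same gradient as one earlier request. Each call reveals only a bounded amount of information, on average, about which one.

**Remark 1.1.** Treating an approximate output as the exact output of a nearby problem is the principle of backward error analysis. The closest work we know is by Kerger, Molinaro, Jiang and Basu [6]. They repair $T$ answers of an $\eta$-inexact first-order oracle online, so that the answers are exact for a convex function within uniform distance $2\eta T$ of the original. We use the same paradigm for proximal steps of monotone operators. Here the solution set is preserved exactly, and the error does not accumulate even over infinitely many requests.

**Remark 1.2.** The use of contractions comes from [1, 2]. Our inner solver is the Fast Extra-Gradient method [11] with projections. Splitting a point set with a smallest ball that contains a fixed fraction of it is standard in nearest-neighbor search; see for example [22].

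### Our Results

- In Section 3 we construct the simulator. In Section 4 we prove that it is exact and that it transfers guarantees without loss. It handles arbitrary adaptive step-sizes. Its number of calls does not depend on the dimension, the diameter, or the distances between requests.
- In Section 4 we also show that for Problem (1) the surrogate is again a smooth convex/concave problem. Its values and gradients are simulated exactly as well.
- In Section 5 we prove a matching $\Omega(T\log T)$ lower bound for every fixed $\gamma L>0$. It applies to simulators whose answers use a true operator value at a nearby point.

We count only oracle calls, and our simulator stores its history. The lower bound does not cover answers that average several operator values; that case remains open. The proof in Section 5 uses only Section 2.

### Further Related Work

**Inexact Proximal Steps:** Rockafellar [3] allows summable errors. The hybrid proximal extragradient framework [7, 8] allows relative errors. Diakonikolas [9] implements Halpern's iteration with a logarithmic overhead, and Yang et al. [15] give a recent analysis of its inexact version. Lauga and Vaiter [16] study which properties survive under several notions of inexactness. Contraction maps also yield clairvoyant dynamics in games [17, 18]. The convergence results in these works concern specified outer methods.

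**Explicit and Adaptive Methods:** Particular proximal methods have explicit counterparts with no logarithmic loss, each with its own proof [2, 10–14]. This is consistent with our lower bound, since these counterparts do not simulate the oracle for arbitrary requests. Adaptive schemes to which our theorem applies include safeguarded Anderson acceleration [19, 21] and adaptive anchoring [20].

## 2 Preliminaries

We use the Euclidean norm. The projection onto $\mathcal D$ is $[z]_{\mathcal D}$, the normal cone is $N_{\mathcal D}$, and $\mathcal B(z,\rho)$ is a closed ball.

**Assumption 2.1.** The set $\mathcal D\subseteq\mathbb R^d$ is nonempty, closed and convex. The operator $F:\mathcal D\to\mathbb R^d$ is monotone and $L$-Lipschitz.

For Problem (1) we put $J=\operatorname{diag}(I,-I)$, so that $F=J\nabla f$. For a general operator we put $J=I$. Let

$$\mathcal G=\{(w,g):w\in\mathcal D,\ g\in F(w)+N_{\mathcal D}(w)\},\qquad Z^\ast=\{w:(w,0)\in\mathcal G\}.$$

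Then $Z^\ast$ is the solution set, and $\|g\|$ bounds the residual of $w$. Every $(w,g)\in\mathcal G$ satisfies

$$\langle F(w),w-z\rangle\le\langle g,w-z\rangle\qquad\text{for all }z\in\mathcal D.\tag{2}$$

**Lemma 2.2** ([23, 24]). *For every $\lambda>0$ and $c\in\mathbb R^d$, exactly one $(w,g)\in\mathcal G$ satisfies $w+\lambda g=c$.*

Denote this $g$ by $Y_\lambda(c)$, so that $\mathrm{PP}^\lambda(c)=c-\lambda Y_\lambda(c)$. By monotonicity, any two points of $\mathcal G$ satisfy

$$\lambda\|g-g'\|\le\|(w+\lambda g)-(w'+\lambda g')\|.\tag{3}$$

In particular, $Y_\lambda$ is $1/\lambda$-Lipschitz.

**Definition 2.3 (Simulator).** At time $t=1,2,\dots$ a simulator receives a *request* $(z_t,\gamma_t)$ with $z_t\in\mathbb R^d$ and $\gamma_t\ge0$. The request may depend on all earlier outputs. The simulator returns a *witness* $(w_t,g_t)\in\mathcal G$ and the *answer* $p_t=z_t-\gamma_tg_t$. A run is *exact* if some monotone operator $G$ takes the value $g_t$ at $p_t$ for every $t$.

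In an exact run $p_t=z_t-\gamma_tG(p_t)$, so every answer is a proximal step of $G$. A request with $\gamma_t=0$ is an evaluation of $G$.

## 3 Simulating Proximal Steps with Contraction Maps

Fix $\tau>0$. We maintain a map $E:\mathbb R^d\to\mathbb R^d$ that is $\tau/20$-Lipschitz and vanishes at $0$. The surrogate operator takes the value $g$ at $w+\tau g+E(g)$ for every $(w,g)\in\mathcal G$. With $\lambda=\gamma+\tau$, answering a request $(z,\gamma)$ therefore means solving

$$z=w+\lambda g+E(g),\qquad(w,g)\in\mathcal G.\tag{4}$$

The map $g\mapsto Y_\lambda(z-E(g))$ is a $1/20$-contraction. Hence (4) has a unique solution, whose second component we call $g^\circ$.

### 3.1 One Contraction Step

We need $Y_\lambda$ only to constant relative accuracy. The next lemma follows from known accelerated methods [10–12], and we prove it in Appendix A for completeness.

**Lemma 3.1.** *Given $c$, $\lambda>0$ and a guess $q$, one can use $O(1+\lambda L)$ evaluations of $F$ and projections to find $(w,g)\in\mathcal G$ with*

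$$\|w+\lambda g-c\|\le\tfrac{\lambda}{25}\|q-Y_\lambda(c)\|.$$

Let $\mathrm{Step}(q)$ be the output of Lemma 3.1 for $c=z-E(q)$ and guess $q$.

**Lemma 3.2.** *The pair $(w,g)=\mathrm{Step}(q)$ satisfies*

$$\|g-g^\circ\|\le\tfrac1{10}\|q-g^\circ\|,\qquad\|z-w-\lambda g-E(g)\|\le\tfrac\lambda{10}\|q-g^\circ\|.$$

*Proof.* Put $\Delta=\|q-g^\circ\|$. We have $\|Y_\lambda(c)-g^\circ\|\le0.05\Delta$, so Lemma 3.1 gives $\|w+\lambda g-c\|\le0.042\lambda\Delta$. By (3), $\|g-Y_\lambda(c)\|\le0.042\Delta$, which proves the first claim. The second follows by adding $\|E(q)-E(g)\|\le(\lambda/20)\cdot1.1\Delta$. ∎

### 3.2 Finding the Right Scale

Let $P$ be the finite set of values at which $E$ may no longer change. We need to approximate $g^\circ$ to within a fraction of $\operatorname{dist}(g^\circ,P)$. Iterating Step from a fixed start could take arbitrarily long to do so. Algorithm 1 finds a suitable start.

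> **Algorithm 1:** $\mathrm{Locate}(P)$
>
> 1. Set $S\leftarrow P$.
> 2. While $S\ne\emptyset$:
>    - For $q\in S$, let $R(q)$ be the least radius with $|S\cap\mathcal B(q,R(q))|>|S|/2$. Choose $q\in S$ minimizing $R(q)$.
>    - Compute $(w,g)\leftarrow\mathrm{Step}(q)$ and $\delta\leftarrow\|g-q\|$. If $\delta=0$, return $g$.
>    - Set $S\leftarrow S\cap\mathcal B(g,\delta/4)$.
> 3. Return the $g$ from the iteration with the smallest $\delta$.

**Lemma 3.3.** *Algorithm 1 calls Step at most $1+\log_2|P|$ times. Its output satisfies $\|g-g^\circ\|\le\operatorname{dist}(g^\circ,P)$.*

*Proof.* Suppose that $\delta>0$ and that $\mathcal B(g,\delta/4)$ contains more than half of $S$. This ball then meets $\mathcal B(q,R(q))$, so $R(q)\ge3\delta/4$. But each $q'\in S\cap\mathcal B(g,\delta/4)$ has $R(q')\le\delta/2$, contradicting the choice of $q$. Thus every iteration at least halves $S$.

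Lemma 3.2 gives $\delta\ge0.9\|q-g^\circ\|$, and hence $\|g-g^\circ\|\le\delta/9$. This settles the case $\delta=0$. Otherwise every point of $P$ is eventually discarded. A point discarded in a given iteration is at distance at least $\delta/4-\delta/9\ge\delta/8$ from $g^\circ$. So $\operatorname{dist}(g^\circ,P)\ge\delta_{\min}/8$, while the output is within $\delta_{\min}/9$ of $g^\circ$. ∎

### 3.3 Absorbing the Error

> **Algorithm 2:** Exact Clairvoyant Simulator
>
> **Input:** $\tau>0$. Set $E_0\leftarrow0$ and $P\leftarrow\{0\}$.
>
> On request $(z_t,\gamma_t)$, put $\lambda_t=\gamma_t+\tau$ and use Step with the data $(z_t,\lambda_t,E_{t-1})$.
>
> 1. Set $q\leftarrow\mathrm{Locate}(P)$.
> 2. Repeat $k_t=\lceil\log_{10}(360t^2\lambda_t/\tau)\rceil$ times: $(w_t,g_t)\leftarrow\mathrm{Step}(q)$ and $q\leftarrow g_t$.
> 3. Set $e_t\leftarrow z_t-w_t-\lambda_tg_t-E_{t-1}(g_t)$ and $\rho_t\leftarrow\operatorname{dist}(g_t,P)$.
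> 4. If $e_t=0$, set $\psi_t=0$. Otherwise set
> $$\psi_t(g)=\langle Je_t,g-g_t\rangle\left(1-\|g-g_t\|^2/\rho_t^2\right)_+^2.$$
> 5. Set $E_t\leftarrow E_{t-1}+J\nabla\psi_t$ and $P\leftarrow P\cup\{g_t\}$.
> 6. Return $(w_t,g_t)$ and $p_t=z_t-\gamma_tg_t$.

**Lemma 3.4.** *Algorithm 2 is well defined, and for every $t$:*

1. *$z_t=w_t+\lambda_tg_t+E_t(g_t)$;*
2. *$\psi_t$ and $\nabla\psi_t$ vanish at $0,g_1,\dots,g_{t-1}$;*
3. *$\nabla\psi_t$ is $\tau/(40t^2)$-Lipschitz.*

*Proof.* By induction $E_{t-1}$ is $\tau/20$-Lipschitz, so Lemmas 3.2 and 3.3 apply. With $\rho=\operatorname{dist}(g^\circ,P)$ they give

$$\|g_t-g^\circ\|\le10^{-k_t}\rho,\qquad\|e_t\|\le\lambda_t10^{-k_t}\rho.$$

If $e_t=0$ there is nothing more to prove. Otherwise $\rho>0$ and $\rho_t\ge0.9\rho$. Item 1 holds because $J\nabla\psi_t(g_t)=e_t$. The function $\psi_t$ is $C^1$ and vanishes with its gradient outside the open ball of radius $\rho_t$ around $g_t$, which gives item 2.

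Inside that ball put $\xi=(g-g_t)/\rho_t$ and $b=Je_t$. Then

$$\rho_t\nabla^2\psi_t=-4(1-\|\xi\|^2)\left(b\xi^\top+\xi b^\top+\langle b,\xi\rangle I\right)+8\langle b,\xi\rangle\xi\xi^\top.$$

The norm of this matrix is at most $(12\|\xi\|-4\|\xi\|^3)\|b\|\le8\|e_t\|$. The Lipschitz constant of $\nabla\psi_t$ is therefore at most $9\lambda_t10^{-k_t}\le\tau/(40t^2)$. ∎

## 4 Exactness and Transfer of Guarantees

The following theorem is our first main result.

**Theorem 4.1.** *Under Assumption 2.1, run Algorithm 2 on any finite or infinite sequence of requests. Request $t$ uses*

$$O\big((1+\lambda_tL)\log(2t\lambda_t/\tau)\big)$$

*evaluations of $F$ and projections. This is $O(\log(2t))$ when $\gamma_t=\tau=1/(2L)$. There is a single operator $G:\mathbb R^d\to\mathbb R^d$, depending on the requests, with the following properties.*

1. *For all $t$, $G(p_t)=g_t$ and $p_t=z_t-\gamma_tG(p_t)$.*
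2. *The zero set of $G$ is $Z^\ast$, and $\langle G(z)-G(z'),z-z'\rangle\ge0.95\tau\|G(z)-G(z')\|^2$ for all $z,z'$. In particular, $G$ is maximal monotone.*
3. *For all $t$ and $z\in\mathcal D$, $\langle F(w_t),w_t-z\rangle\le\langle G(p_t),p_t-z\rangle$.*
4. *For all $t$, $\|p_t-w_t\|\le1.05\tau\|g_t\|$. If $\gamma_t>0$, then also $\|p_t-\mathrm{PP}^{\gamma_t}(z_t)\|\le1.05(\tau/\gamma_t)\|z_t-p_t\|$.*

*Proof.* The cost follows from Lemmas 3.1 and 3.3, since $|P|\le t$.

The functions $\psi_t$ vanish at $0$ together with their gradients, and these gradients have summable Lipschitz constants. So the series

$$\psi(g)=\tfrac\tau2\langle g,Jg\rangle+\sum_t\psi_t(g)$$

converges in $C^1$ on bounded sets. Put $U=J\nabla\psi=\tau I+E$. Then $E(0)=0$ and $E$ is $\tau/20$-Lipschitz. Hence $U$ is $0.95\tau$-strongly monotone and $1.05\tau$-Lipschitz.

By (4) with $\gamma=0$, each $z$ has a unique representation

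$$z=w+U(g),\qquad(w,g)\in\mathcal G.\tag{5}$$

Define $G(z)=g$. Later bumps vanish at $g_t$, so $E(g_t)=E_t(g_t)$. Lemma 3.4 then gives $p_t=w_t+U(g_t)$, which is item 1.

Since $U(0)=0$, we have $G(z)=0$ exactly when $(z,0)\in\mathcal G$. For two representations (5),

$$\langle g-g',z-z'\rangle\ge\langle g-g',w-w'\rangle+0.95\tau\|g-g'\|^2.\tag{6}$$

This proves item 2. Item 3 follows from (2) and $\langle g_t,U(g_t)\rangle\ge0$.

Finally, $\|p_t-w_t\|=\|U(g_t)\|\le1.05\tau\|g_t\|$. If $\gamma_t>0$, then $g_t=Y_{\gamma_t}(z_t-U(g_t))$, and so

$$\|p_t-\mathrm{PP}^{\gamma_t}(z_t)\|=\gamma_t\|Y_{\gamma_t}(z_t)-g_t\|\le\|U(g_t)\|.\qquad∎$$

**Corollary 4.2.** *Let $\mathcal M$ be a deterministic method that accesses a maximal monotone operator through exact proximal steps. Answer its requests with Algorithm 2. Then every guarantee of $\mathcal M$ that is valid for all maximal monotone operators with zero set $Z^\ast$ holds for this run. In particular:*

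- *a residual bound at $p_t$ holds, with the same constant, for the original problem at the feasible point $w_t$;*
- *a bound on $\sum_t\alpha_t\langle g_t,p_t-z\rangle$, with $\alpha_t\ge0$ and $z\in\mathcal D$, also bounds $\sum_t\alpha_t\langle F(w_t),w_t-z\rangle$;*
- *if $p_t$ converges to a zero, then $w_t$ converges to the same point of $Z^\ast$.*

*Proof.* Take the operator $G$ of Theorem 4.1 for this run. By induction on $t$, the method $\mathcal M$ applied to $G$ makes the same requests and receives the same answers. The three consequences follow from items 1, 3 and 4 and the continuity of $G$. ∎

For example, take $\gamma_t=\tau=1/(2L)$ and $z_{t+1}=p_t$. The classical bounds for (PP) [3, 25] give, for all $T$ and $z\in\mathcal D$,

$$\sum_{t=1}^T\langle F(w_t),w_t-z\rangle\le L\|z_1-z\|^2,\qquad\|g_T\|\le\frac{2L\operatorname{dist}(z_1,Z^\ast)}{\sqrt T}.$$

These cover the three settings of [1], as well as the constrained last iterate. Halpern's rule $z_{t+1}=(z_1+t(2p_t-z_t))/(t+1)$ replaces $\sqrt T$ by $T$ [26]. These particular rates are known. What Corollary 4.2 adds is that no property of $\mathcal M$ has to be checked, not even continuity.

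Because $G$ depends on the requests, the corollary does not transfer guarantees that hold only in expectation over the coins of a randomized method.

The surrogate also inherits the structure used in more specialized analyses.

**Theorem 4.3.** *The operator $G$ of Theorem 4.1 has the following properties.*

1. *If $F$ is $\mu$-strongly monotone, then $G$ is $\mu/(1+2\tau\mu)$-strongly monotone.*
2. *If $\mathcal D=\mathbb R^d$ and $1.05\tau L<1$, then $G$ is $L/(1-1.05\tau L)$-Lipschitz.*
3. *If $\operatorname{dist}(w,Z^\ast)\le\kappa\|g\|$ on $\mathcal G$, then $\operatorname{dist}(z,Z^\ast)\le(\kappa+1.05\tau)\|G(z)\|$ for all $z$.*
4. *For Problem (1), $G=J\nabla\tilde f$ for a convex/concave function $\tilde f$ on $\mathbb R^d$ that equals $f$ on $Z^\ast$. The value $\tilde f(p_t)$ can be computed at time $t$ from $f(w_t)$.*

*Proof.* Write $\Delta$ for differences between two representations (5). For item 1, the Cauchy–Schwarz inequality and (6) give

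$$\|\Delta z\|^2\le(\|\Delta w\|+1.05\tau\|\Delta g\|)^2\le(1/\mu+2\tau)\langle\Delta g,\Delta z\rangle.$$

Item 2 follows from $\|\Delta g\|\le L(\|\Delta z\|+1.05\tau\|\Delta g\|)$. Item 3 follows from $\|z-w\|\le1.05\tau\|g\|$.

For item 4, define

$$\tilde f(w+U(g))=f(w)+\langle g,\nabla\psi(g)\rangle-\psi(g).$$

Let $w=(x,y)$ and $g=(g_x,g_y)$, and use primes for a second point of $\mathcal G$. Convexity and concavity give

$$f(w)+\langle g_x,x'-x\rangle\le f(x',y)\le f(w')+\langle g_y',y'-y\rangle.$$

Together with the same inequality for the points exchanged, this shows

$$|f(w')-f(w)-\langle Jg,w'-w\rangle|\le\|\Delta g\|\|\Delta w\|.$$

The increment of $\langle g,\nabla\psi(g)\rangle-\psi(g)$ is $\langle Jg,U(g')-U(g)\rangle+O(\|\Delta g\|^2)$, because $\nabla\psi=JU$ is Lipschitz. Both $w$ and $g$ are Lipschitz functions of $z$. Hence $\nabla\tilde f=JG$, and monotonicity of $G$ makes $\tilde f$ convex/concave. The remaining claims hold because $\psi(0)=0$ and later bumps vanish at $g_t$. ∎

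## 5 A Matching Lower Bound

In this section all requests use one step-size $\gamma>0$. An exact run then satisfies

$$\langle g_t-g_{t'},z_t-z_{t'}\rangle\ge\gamma\|g_t-g_{t'}\|^2\qquad\text{for all }t,t'.\tag{7}$$

**Definition 5.1.** A witness for $z_t\in\mathcal D$ is *$\Lambda$-local* if $\|w_t-z_t\|\le\Lambda\gamma\|F(z_t)\|$.

This is a weak requirement. Monotonicity gives $\langle g_t,z_t-w_t\rangle\le\|F(z_t)\|\|z_t-w_t\|$. Applied to $z_t-w_t=\gamma g_t+U(g_t)$, it shows that Algorithm 2 with $\tau=\gamma$ is $3$-local. It also shows that the relative-error test $\|w_t+\gamma g_t-z_t\|\le\delta\|w_t-z_t\|$ of [7], with $\delta<1$, implies $1/(1-\delta)$-locality.

The simulator may know $\mathcal D,L,\gamma,T$ and may perform unlimited computation. A *call* returns $f$ and $\nabla f$ at any point of $\mathcal D$.

**Theorem 5.2.** *Fix $\gamma,L,\Lambda>0$. There is a constant $c_0>0$, depending only on $\gamma L$ and $\Lambda$, such that the following holds for all large $T$. Consider any randomized simulator making at most $c_0T\log T$ calls in total. There are compact convex sets $\mathcal D_1,\mathcal D_2\subset\mathbb R^3$ of diameter polynomial in $T$, a convex/concave $f$ with $L$-Lipschitz gradient, and an adaptive sequence of $T$ requests in $\mathcal D$, on which the run is exact with $\Lambda$-local witnesses with probability at most $1/4$.*

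Together with Theorem 4.1, this shows that exact $3$-local simulation has total cost $\Theta(T\log T)$ for every fixed $\gamma L$.

By rescaling $f$, and since $L$ is only an upper bound, it suffices to treat $L=5$ and $\gamma\le1/10$.

### 5.1 The Hard Instance

**Hidden functions.** Fix a smooth $\chi:\mathbb R^2\to\mathbb R$ that equals $\zeta_2$ for $\|\zeta\|\le1$ and vanishes for $\|\zeta\|\ge2$. Let $C_\chi$ bound $\chi$ and its first two derivatives. Choose an integer $B\ge100$ with $C_\chi/\sqrt B\le\gamma/2$. Let $N$ be the largest integer with $m:=B^N\le T/2$. Put $R=C_0\Lambda+2$, where $C_0$ is an absolute constant specified below.

A *type* is a pair $(\pi,\beta)$ with

$$\pi\in(\mathbb Z/m)^2\cap[-R-2,R+2]^2,\qquad\beta\in\{0,1/m,\dots,1-1/m\}.$$

Let $(\pi_\ell,\beta_\ell)$ be this pair rounded down coordinatewise to multiples of $B^{-\ell}$. With $\rho_\ell=B^{3/2-\ell}$, define

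$$W(\zeta)=-\sum_{\ell=1}^N(\beta_\ell-\beta_{\ell-1})\,\rho_\ell\,\chi\!\left(\frac{\zeta-\pi_\ell}{\rho_\ell}\right).\tag{8}$$

We have $0\le\beta_\ell-\beta_{\ell-1}<B^{1-\ell}$, so the Hessian of term $\ell$ has norm at most $C_\chi/\sqrt B$. That Hessian is supported in the annulus $\rho_\ell/2\le\|\zeta-\pi\|\le3\rho_\ell$, and these annuli are disjoint. Therefore $W$ and all its partial sums satisfy

$$|W|\le C_\chi\sqrt B,\qquad\|\nabla W\|\le C_\chi,\qquad\|\nabla^2W\|\le\gamma/2.$$

Moreover, $\nabla W(\zeta)=(0,-\beta)$ whenever $\zeta$ rounds down to $\pi$.

For $\xi\in\mathbb R^2$ and $\sigma\in[0,2]$, let

$$\Psi(\xi,\sigma)=\max_\zeta\left\{\langle\zeta,\xi\rangle-\tfrac12\|\zeta\|^2-\sigma W(\zeta)\right\}.$$

This function is jointly convex, being a maximum of affine functions. It is smooth because the maximized function is smooth and strongly concave. The unique maximizer satisfies

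$$\zeta+\sigma\nabla W(\zeta)=\xi,\qquad\nabla_\xi\Psi=\zeta,\qquad\partial_\sigma\Psi=-W(\zeta).\tag{9}$$

**Slots.** Draw $n$ independent uniform types, with associated functions $\Psi_1,\dots,\Psi_n$. We call the indices $1,\dots,n$ *slots*. There are $O(m^3)$ types. By a Chernoff bound we can take $n$ polynomial in $T$ so that, with probability at least $24/25$, every type occurs at least $50T^2$ times.

Put $\theta_i=i/(n+1)$. Take a smooth partition of unity $\omega_1,\dots,\omega_n$ on $[0,1]$ such that $\omega_i(\theta_i)=1$, each point lies in at most two supports, and the first two derivatives are $O(n^2)$.

**The function.** The minimizing player controls $(v,a,\sigma)$ and the maximizing player controls $(c,s,r)$, subject to

$$|v|,|a|,|c|\le R,\qquad0\le\sigma\le2,\qquad\epsilon\le s\le2,\qquad0\le r\le s.$$

Define

$$\Gamma(v,a,\sigma,\theta)=\sum_i\omega_i(\theta)\Psi_i\big((v,v+a),\sigma\big)-C\sigma\theta^2,$$

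$$\hat f=(2-s)v^2+vc+s\,\Gamma(v,a,\sigma,r/s).$$

Every term of $\hat f$ is convex in $(v,a,\sigma)$. We have $\sum_i\omega_i''=0$ and $|\Psi_i(\xi,\sigma)-\|\xi\|^2/2|\le\sigma C_\chi\sqrt B$. So a suitable $C=O(n^2)$ makes $\Gamma$ concave in $\theta$. The perspective of a concave function is concave, and hence $\hat f$ is concave in $(c,s,r)$.

There is a bound $K\ge1$, polynomial in $T$ and independent of $\epsilon$ and of the types, such that the first derivatives of $\hat f$ are at most $K$ and the second derivatives are at most $K/s$. From (9) we also get

$$0\le\partial_v^2\hat f\le4-2s+2s/0.9<4.5.$$

Finally, obtain $f$ and its domain by stretching every coordinate except $v$ by a factor $D$. We choose $\epsilon$ inverse polynomial in $T$ and small enough for Lemma 5.3. We then choose $D$ to be a large constant multiple of $K/\epsilon$. All Hessian entries of $f$ other than $\partial_v^2f$ are $O(K/(\epsilon D))$, so $\nabla f$ is $5$-Lipschitz.

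We keep describing points in the unstretched coordinates. The stretching changes neither the left side of (7) nor the derivative $\partial_v$.

**The requests.** The *first phase* consists of the $m$ requests

$$(v,a,\sigma;c,s,r)=(0,u_j,\epsilon;\,u_j,2\epsilon,\epsilon),\qquad u_j=j/m,\quad0\le j<m.$$

Let $v_j$ be the $v$-coordinate of the corresponding witness, and put $\zeta^j=(v_j,v_j+u_j)$. *Admissible type $j$* is $(\pi,u_j)$, where $\pi$ is $\zeta^j$ rounded down to $(\mathbb Z/m)^2$.

Each of the remaining $T-m$ requests chooses a uniformly random slot $i$ of admissible type and asks for the point

$$(0,0,1;\,0,1,\theta_i).$$

If the first phase has already failed or no such slot exists, the request is arbitrary.

At the requests displayed above, $\|F(z_t)\|\le C_0$ for an absolute constant $C_0$. Indeed, $\partial_v\hat f$ is bounded there by (9), and the other components are at most $K/D$. A $\Lambda$-local witness thus has $|v|\le C_0\Lambda$, and its other coordinates are within $C_0\Lambda/D\le\epsilon/2$ of the request. It is an interior point, so $g_t=F(w_t)$.

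### 5.2 Exactness Forces a Search

**Lemma 5.3.** *Suppose that the witnesses concerned are $\Lambda$-local and satisfy (7).*

1. *For all $j,j'$, $|v_j-v_{j'}|\ge\gamma|u_j-u_{j'}|/4$.*
2. *If a later request uses a slot of admissible type $j$, then its witness satisfies $|v-v_j|\le1/m$.*

*Proof.* At witness $j$, both $s$ and $\sigma$ are $O(\epsilon)$. Up to errors $O(K\epsilon)$, the gradient of $\hat f$ there is

$$(\partial_v,\partial_a,\partial_\sigma;\partial_c,\partial_s,\partial_r)\hat f=\left(4v_j+u_j,\,0,\,0;\;v_j,\,v_ju_j+\tfrac12u_j^2,\,0\right).$$

Now consider a later witness with first coordinate $v$. Let $W$ and $\Psi$ belong to its slot, and let $\zeta+\nabla W(\zeta)=(v,v)$. Up to errors of the same order,

$$\partial_v\hat f=2v+\zeta_1+\zeta_2,\qquad\partial_a\hat f=\zeta_2,\qquad\partial_\sigma\hat f=-W(\zeta)-C\theta_i^2,$$

$$\partial_c\hat f=v,\qquad(\partial_s+\theta_i\partial_r)\hat f=-v^2+\Psi((v,v),1)-C\theta_i^2.$$

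Substituting these values into (7), and setting $\epsilon=0$ in the requests, changes the inequality by $O(K^2\epsilon)$. Choose $\epsilon\le1/(2n+2)$ so that this error is at most $\eta=\gamma/(4m^2)$. On the right side of (7) we keep only the $v$-component.

For two distinct requests of the first phase, (7) becomes

$$\gamma(4\Delta v+\Delta u)^2\le-\Delta v\,\Delta u+\eta.$$

If $|\Delta v|<\gamma|\Delta u|/4$, the left side is at least $0.81\gamma(\Delta u)^2$ and the right side is at most $\gamma(\Delta u)^2/2$. This contradiction proves item 1.

For the later request and request $j$, the left side of (7) is

$$-u_j\zeta_2-W(\zeta)+u_j(v-v_j)+v^2-\Psi((v,v),1)+v_ju_j+\tfrac12u_j^2.$$

Substituting $\Psi((v,v),1)=v(\zeta_1+\zeta_2)-\|\zeta\|^2/2-W(\zeta)$ reduces this to

$$\tfrac12\|\zeta-(v,v+u_j)\|^2=\tfrac12\|e\|^2,\qquad e:=\nabla W(\zeta)-\nabla W(\zeta^j).$$

Here we used $\nabla W(\zeta^j)=(0,-u_j)$. The same identity gives $\zeta-\zeta^j=(v-v_j)(1,1)-e$. Since $\nabla W$ is $\gamma/2$-Lipschitz, it follows that $\|e\|\le\gamma|v-v_j|$.

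The difference of the $v$-components is $4(v-v_j)-e_1-e_2$, whose absolute value is at least $3|v-v_j|$. Therefore

$$9\gamma(v-v_j)^2\le\tfrac12\gamma^2(v-v_j)^2+\eta,$$

which proves item 2. ∎

**Lemma 5.4.** *There is an integer $k=\Omega(\log T)$ with the following property. Fix $v_0,\dots,v_{m-1}$ satisfying item 1 of Lemma 5.3, and fix the types of all slots but one. Give the remaining slot admissible type $j$. For any deterministic procedure making $k$ calls, there are at most $m/25$ indices $j$ for which some call has $|v-v_j|\le1/m$.*

We first deduce the theorem and then prove the lemma.

*Proof of Theorem 5.2.* Make the simulator call the oracle at each of its witnesses. This adds $T$ calls. For small $c_0$ and large $T$, the total is at most $kT/4\le T^2$.

Call a later request *cheap* if the run is exact and local up to and including that request, and at most $k$ calls are made while answering it. There are at least $T/2$ later requests. In a successful run, at least half of them are therefore cheap.

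Fix one later request. Say that a call *touches* slot $i$ if $r/s$ lies in the support of $\omega_i$. At most $2T^2$ slots are ever touched. Except with probability $1/25$, there are at least $50T^2$ slots of every type. Thus the event that the first phase succeeds but this request does not use a previously untouched slot of admissible type has probability at most $2/25$.

Suppose that it does use such a slot. Condition on all coins, on the chosen slot, and on the types of the other slots. Changing the chosen slot from one admissible type to another changes nothing in the history, including the set of admissible slots. Its type is therefore uniform among the $m$ admissible types. By Lemmas 5.3 and 5.4, the request is cheap with conditional probability at most $1/25$.

Each later request is thus cheap with probability at most $3/25<1/8$. By Markov's inequality, the run succeeds with probability at most $1/4$. Averaging lets us fix the types and the coins used for the requests. ∎

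*Proof of Lemma 5.4.* Define the *depth* of a call as the largest $\ell\in\{1,\dots,N\}$ with $|v-v_j|\le4\rho_\ell$, or $0$ if there is none.

We claim that the response to a call of depth at most $\ell$ is determined by $(\pi_\ell,\beta_\ell)$. Let $\zeta$ solve (9) for this call. The map $\zeta\mapsto\zeta+\sigma\nabla W(\zeta)$ is $1.1$-Lipschitz. Its first component is $v$ at $\zeta$ and $v_j$ at $\zeta^j$. For every $\ell'>\ell$ we get $\|\zeta-\zeta^j\|>3\rho_{\ell'}$, and hence $\|\zeta-\pi_{\ell'}\|>2\rho_{\ell'}$. So the terms of (8) beyond $\ell$ vanish near $\zeta$. By uniqueness in (9), deleting them changes neither $\Psi$ nor its gradient at this call. The remaining terms depend only on $(\pi_\ell,\beta_\ell)$, since the grids are nested. This proves the claim.

If a call at $v$ has depth $\ell\ge1$, then $v_j$ lies in a known interval of length $8\rho_\ell$. By the separation assumption, $u_j$ lies in a known interval of length $32\rho_\ell/\gamma$. Since $\rho_\ell=B^{3/2}B^{-\ell}$, there are at most $C_1$ possibilities for $(\pi_\ell,\beta_\ell)$, where $C_1\ge1$ depends only on $\gamma$.

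Encode a run by recording the maximum depth reached after each call and, whenever this maximum increases, which of these possibilities occurs. The code determines all calls and responses inductively. There are at most $2^{N+k}C_1^k$ codes.

A call with $|v-v_j|\le1/m$ has depth $N$. The code of such a run therefore contains $\beta_N=u_j$ and determines $j$. With $k=\lfloor N/\log_2(2C_1)\rfloor$, the number of such indices is at most $4^N\le m/25$. ∎

## Appendix A. Omitted Proof of Section 3

*Proof of Lemma 3.1.* Put $\Phi(w)=\lambda F(w)+w-c$ and $M=1+\lambda L$. Then $\Phi$ is monotone and $M$-Lipschitz, and $w^\ast=c-\lambda Y_\lambda(c)$ is a zero of $\Phi+N_{\mathcal D}$. Start from $w_0=[c-\lambda q]_{\mathcal D}$, so that $\|w_0-w^\ast\|\le\lambda\|q-Y_\lambda(c)\|$.

Set $b_0=0$. At step $k\ge0$, with $\beta=k/(k+1)$, compute

$$\bar w=\beta w_k+(1-\beta)w_0,\qquad a=\bar w-\beta b_k/M,$$

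$$w_{k+1}=\big[\bar w-\Phi([a]_{\mathcal D})/M\big]_{\mathcal D},\qquad b_{k+1}=M(\bar w-w_{k+1})+\Phi(w_{k+1})-\Phi([a]_{\mathcal D}).$$

Then $b_{k+1}\in(\Phi+N_{\mathcal D})(w_{k+1})$. We prove by induction that

$$S_k:=2M\langle b_k,w_0-w_k\rangle\ge k\|b_k\|^2.$$

Let $h=b_{k+1}-\beta b_k$. The Lipschitz property gives $\|h-M(a-w_{k+1})\|\le M\|a-w_{k+1}\|$. Squaring and substituting for $a$ yields

$$2M\langle h,\bar w-w_{k+1}\rangle\ge\|b_{k+1}\|^2-\beta^2\|b_k\|^2.$$

The left side equals

$$(1-\beta)S_{k+1}-\beta(1-\beta)S_k-2M\beta\langle b_{k+1}-b_k,w_{k+1}-w_k\rangle.$$

The last inner product is nonnegative for $k\ge1$, and its coefficient vanishes for $k=0$. Since $\beta(1-\beta)k=\beta^2$, the induction hypothesis gives $S_{k+1}\ge(k+1)\|b_{k+1}\|^2$.

By monotonicity, $S_k\le2M\langle b_k,w_0-w^\ast\rangle$. Hence $\|b_k\|\le2M\|w_0-w^\ast\|/k$. Take $k=\lceil50M\rceil$ and return $w=w_k$ and $g=(b_k+c-w_k)/\lambda$. ∎
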